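\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\lcp}{\mathrm{lcp}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\Ext}{\mathrm{Ext}}

\begin{document}
\title{Exponential Upper Tails for Grouping and Sorting\\ Worst-Case Keys on the Word RAM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bercea and Even showed that, on $n$ independent uniform keys, Bucket Sort with Merge Sort inside the buckets exceeds a suitable linear time bound with probability $e^{-\Theta(n)}$. On worst-case keys the randomness has to come from hashing, and the known failure probabilities stop at $\exp(-n^{1-\eps})$.

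We obtain exponential tails on every input. Our algorithms are Las Vegas, use linear space, and run on a word RAM with multiplication and $w$-bit words. They use random bits but no ideal hash function. We group equal keys, and find a closest pair of integer points in fixed dimension, in $O(n)$ time with failure probability $e^{-\Omega(n)}$. We sort $w$-bit integers with failure probability $w^{-\Omega(n)}$ in $O(n\sqrt{\log\log n})$ time, and in $O(n)$ time when $w\geq\log^{2+\eps}n$ for a fixed $\eps>0$. We also build a static dictionary with constant lookup time in $O(n)$ time, with the slightly larger failure probability $\exp(-n/(\log w)^{O(1)})$.

There are two main tools. One learns a hash function bit by bit from samples, with the cost $\sum_j B_j\log B_j$ of Bucket Sort as a potential. The other is a constant-time evaluation of the lossless expander of Kalev and Ta-Shma, which lets every key choose its own hash function.
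\end{abstract}

\section{Introduction}

Many fast algorithms on $n$ integer keys follow the plan of Bucket Sort: (i)~compute a short label for each key, (ii)~collect the keys with equal labels into buckets, and (iii)~finish the work inside each bucket. Bercea and Even~\cite{BE} asked how unlikely this plan is to take more than linear time when the keys are independent and uniform. The probability is $e^{-\Theta(\sqrt n\log n)}$ if a bucket of $b$ keys costs $b^2$, and $e^{-\Theta(n)}$ if it costs $b\log b$.

We ask whether a tail of the second kind is possible for \emph{arbitrary} keys. The usual remedy for arbitrary keys is to label them with a random hash function. But this function is shared by all the keys, so one unlucky choice spoils the whole run. If it is described by $r$ random bits and some choice is bad for the input, then a bad choice has probability at least $2^{-r}$. We can afford to try only a constant number of functions on all the keys. A better hash table does not solve the problem either: no linear-space hash table has constant-time operations that fail with probability $\exp(-n^{1-o(1)})$ (see Sec.~\ref{sec:discussion}).

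\medskip\noindent
\textbf{Rate of the upper tail.} Following~\cite{BE}, the \emph{rate} of a running time $T$ is the function $R_T(t)\triangleq-\ln\Pr[T\geq \E[T]+t]$. Here the input is fixed and the probability is over the random bits of the algorithm. We bound $\Pr[T\geq t]$, which gives a lower bound on $R_T(t)$. For a linear time algorithm, ``the rate'' means $R_T(cn)$ for a large constant $c$.

\subsection{Our Contributions}

All the results are for a word RAM with multiplication, random words, and word size $w\geq\log n$ (see Sec.~\ref{sec:prelim}). Every algorithm always returns a correct answer and uses $O(n)$ words. We denote its running time by $T$, and $C$ denotes a sufficiently large constant.

The basic problem is \emph{duplicate grouping}, also called semisorting: reorder $n$ keys so that equal keys are consecutive. It includes element distinctness, set intersection, and renaming the keys by integers smaller than $n$.

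\begin{theorem}\label{thm:group}
There is an algorithm for duplicate grouping such that, for every sequence of $n$ keys of $w$ bits and every $t\geq Cn$, we have $\Pr[T\geq t]\leq e^{-t/C}$.
\end{theorem}

Thus the rate is $\Omega(n)$ on every input, as it is for Bucket Sort on uniform keys. The algorithm builds its hash function in $O(\log n)$ steps. Each step adds one output bit, chosen by looking at a fresh sample of $n/\log n$ keys. A single step has rate only $\Omega(n/\log n)$. However, a bad step does no harm, and the construction fails only if half of the steps are bad. The rates of the steps therefore add up.

\begin{theorem}\label{thm:cp}
For every fixed $d$, there is an algorithm that finds a Euclidean closest pair among any $n$ points of $\{0,\ldots,2^w-1\}^d$ and satisfies $\Pr[T\geq t]\leq e^{-t/C}$ for every $t\geq Cn$. The constant $C$ depends on $d$.
\end{theorem}

For sorting, we match the expected time bounds of signature sort~\cite{AHNR} and of Han and Thorup~\cite{HT}, with a tail that is even smaller than exponential.

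\begin{theorem}\label{thm:sort}
Fix $0<\eps\leq1$. Let $\tau\triangleq n$ if $w\geq\log^{2+\eps}n$, and $\tau\triangleq n\sqrt{\log(2w/\log n)}$ otherwise. There is an algorithm that sorts any $n$ integers of $w$ bits and satisfies $\Pr[T\geq t]\leq w^{-t/C}$ for every $t\geq C\tau$. The constant $C$ depends on $\eps$.
\end{theorem}

Note that $\tau=O(n\sqrt{\log\log n})$ for every $w$. The proof uses a family of only $w^{O(1)}$ hash functions that are computable in constant time (Lemma~\ref{lem:sig}). Every key picks a function independently, and so it succeeds or fails on its own. The family is so small that the resulting sorted lists can be merged in linear time.

The last result concerns the problem of Fredman, Koml\'os and Szemer\'edi~\cite{FKS}. Their construction is governed by the sum of squared bucket sizes, whose rate is only $\Theta(\sqrt n\log n)$ even under fully random hashing~\cite{BE}.

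\begin{theorem}\label{thm:dict}
There is an algorithm that, given any set of $n$ keys of $w$ bits, builds a static dictionary with $O(n)$ words and worst-case constant lookup time, and satisfies $\Pr[T\geq t]\leq\exp\left(-t/(\log w)^{C}\right)$ for every $t\geq Cn$.
\end{theorem}

For polylogarithmic $w$ this rate is $n/(\log\log n)^{O(1)}$. We do not reach a linear rate for the dictionary. We also do not prove that any of our rates is optimal. Any finite upper bound on the rate of all linear time algorithms would rule out a deterministic linear time algorithm.

\subsection{Related Work}

Dietzfelbinger, Hagerup, Katajainen and Penttonen~\cite{DHKP} solve duplicate grouping and closest pair in linear time with failure probability $2^{-n^{\Omega(1)}}$, building on Rabin~\cite{Rabin}. For keys of $O(\log n)$ bits, Kuszmaul~\cite{Kuszmaul} gives a dynamic dictionary with failure probability $n^{-n^{1-\eps}}$ for every constant $\eps>0$. For grouping and sorting, a rate of $n^{1-\eps}$ also follows by applying the deterministic splitting of~\cite{HT} a constant number of times and treating the parts independently. We know of no earlier linear time algorithm with rate $n^{1-o(1)}$ for these problems, apart from the word sizes that admit a deterministic solution.

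Deterministically, one can sort in $O(n\log\log n)$ time~\cite{Han} and build a static dictionary in $O(n(\log\log n)^2)$ time, or $O(n\log\log n)$ time for keys of $O(\log n)$ bits~\cite{Ruzic}. The word size needed for sorting in expected linear time has been lowered slightly below $\log^{2+\eps}n$ in~\cite{BBN,Lower}. Theorem~\ref{thm:sort} does not give linear time in that additional range.

We borrow several ideas. Hashing by greedily chosen bits of an error-correcting code is due to Miltersen~\cite{Miltersen} and Hagerup, Miltersen and Pagh~\cite{HMP}. Their algorithm examines all the keys for every bit and counts colliding pairs; the sampled version and its analysis are ours. Our closest pair algorithm combines Rabin's grid with a double recursion in the style of Karger, Klein and Tarjan~\cite{KKT}. The reduction of key length through a trie is from~\cite{AHNR}, and its combination with splitting is from~\cite{HT}. The expander is due to Kalev and Ta-Shma~\cite{KT}. Doron and Ribeiro~\cite{DR} evaluate it with nearly linearly many bit operations, whereas we need a constant number of word operations.

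Grossman and Moshkovitz~\cite{GM} reduce failure probabilities by testing seeds on samples, which is a bandit problem. With $n$ samples and an infinite supply of seeds, the best exponent for that problem is $\Theta(n/\log^2n)$~\cite{GS}. We take this approach for Theorem~\ref{thm:dict}, using successive halving~\cite{EMM,KKS}. Theorems~\ref{thm:group}--\ref{thm:sort} avoid the loss because they never select one seed by testing.

\subsection{Paper Organization}

Sec.~\ref{sec:prelim} fixes the model and lists the results that we cite. Sec.~\ref{sec:red} reduces closest pair to grouping, and grouping to finding a good mask. The mask is found in Sec.~\ref{sec:mask}. Sec.~\ref{sec:sig} constructs the small hash family, which is applied to sorting in Sec.~\ref{sec:sort} and to dictionaries in Sec.~\ref{sec:dict}. The theorems are assembled in Sec.~\ref{sec:final}, and Sec.~\ref{sec:discussion} compares them with what hash tables can do.

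\section{Preliminaries and Definitions}\label{sec:prelim}

\textbf{Model.} We write $[n]\triangleq\{0,\ldots,n-1\}$, and $\log$ is in base $2$. Addition, subtraction, multiplication, division, shifts and Boolean operations on words take unit time, and so does drawing a uniformly random word. Numbers of $O(w)$ bits are handled with constant overhead. As is customary, the constants depending only on $w$ that fusion trees use are available. In particular, the most significant bit of a word can be found in constant time.

\medskip\noindent
\textbf{Deterministic tools.} We use the following known results.
\begin{enumerate}[label=(F\arabic*),itemsep=2pt]
\item\label{f:fusion} A fusion tree on $m$ keys takes linear space and supports insertion, deletion and successor search in $O(1+\log m/\log w)$ time~\cite{PT}. Hence $w^{O(1)}$ keys can be sorted, and $w^{O(1)}$ sorted lists can be merged, in linear time.
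\item\label{f:dict} A static dictionary on $m$ keys with one-word values, linear space and constant lookup time can be built in $O(m(1+\log\log m)^2)$ time~\cite{Ruzic}.
\item\label{f:code} There is a constant $\rho>0$ and a map $\psi:\{0,1\}^w\to\{0,1\}^W$, with $W=O(w)$, such that $\psi(x)$ and $\psi(x')$ differ in at least $\rho W$ positions whenever $x\neq x'$. After $w^{O(1)}$ time for preprocessing, $\psi$ is computable in constant time~\cite{Belazzougui}.
\item\label{f:short} One can sort $m$ integers in linear time and space if they have $O(\log m)$ bits (Radix Sort) or $O(w/(\log m\log\log m))$ bits~\cite{AH}.
\item\label{f:split} In linear time and space, $m$ keys can be split into parts $X_0<X_1<\cdots$ so that each part has at most $\sqrt m$ keys or consists of equal keys~\cite{HT}.
\item\label{f:ext} For all integers $0\leq k\leq\sigma$ and $0<\eta<1/2$, there is a polynomial time computable extractor $\Ext_k:\{0,1\}^\sigma\times\{0,1\}^\kappa\to\{0,1\}^k$ with $\kappa=(\log(\sigma/\eta))^{O(1)}$~\cite{RRV}. That is, if $v$ is uniform on a set of at least $2^k$ strings and $z$ is uniform and independent of $v$, then $\Ext_k(v,z)$ is within statistical distance $\eta$ of uniform.
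\end{enumerate}

Let $c_0$ be a sufficiently large constant. We call an instance \emph{large} if $w\geq c_0$ and $n\geq w^{c_0}$. On all other instances, \ref{f:fusion} solves grouping, sorting and dictionary construction in deterministic linear time. On a large instance, preprocessing time $w^{O(1)}$ is $O(n)$.

\medskip\noindent
\textbf{Bounded running times.} The following notion composes more easily than the rate.

\begin{definition}
A random variable $T$ is \emph{$(a,\theta)$-bounded}, where $\theta>0$, if $\E[e^{\theta T}]\leq e^{\theta a}$.
\end{definition}

\begin{observation}\label{obs:bounded}
Let $T$ be $(a,\theta)$-bounded. Then $\Pr[T\geq t]\leq e^{-\theta t/2}$ for $t\geq2a$, and $T$ is $(a,\theta')$-bounded for $0<\theta'<\theta$. If $T'$ is $(a',\theta)$-bounded conditioned on every value of $T$, then $T+T'$ is $(a+a',\theta)$-bounded.
\end{observation}

These statements follow from Markov's inequality, Jensen's inequality and conditioning, respectively. We charge unit time for drawing a uniform integer from a range of size $2^{O(w)}$.\footnote{Rejection sampling with $w$ spare bits needs $j$ or more extra trials with probability at most $2^{-jw}$, independently of its output. The extra time of a draw is thus $(1,\ln w)$-bounded when $w$ is large. This changes the parameters in our bounds only by constant factors.}

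\begin{lemma}\label{lem:retry}
Consider a process that makes attempts on instances of sizes $n=n_1\geq n_2\geq\cdots\geq0$. Suppose that, whenever attempt $i$ is made, $\gamma n_i\geq2$ and $\Pr[n_{i+1}>3n_i/4\mid\text{the past}]\leq e^{-\gamma n_i}$. Then the sum of $n_i$ over all the attempts is $(8n,\gamma/2)$-bounded.
\end{lemma}
\begin{proof}
After $i$ attempts, let $Y_i\triangleq\exp\left(\frac\gamma2(n_1+\cdots+n_i+8n_{i+1})\right)$. The ratio $Y_i/Y_{i-1}$ is always at most $e^{\gamma n_i/2}$, and it is at most $e^{-\gamma n_i/2}$ if $n_{i+1}\leq3n_i/4$. Its conditional expectation is therefore at most $2e^{-\gamma n_i/2}<1$. So $Y$, stopped when the process ends, is a supermartingale with $Y_0=e^{4\gamma n}$. The lemma follows from Fatou's lemma.
\end{proof}

\section{Reductions}\label{sec:red}

\subsection{From Grouping to Masks}

Consider a large instance of grouping. We call the $n$ entries of the input \emph{items}; different items may have the same key. A \emph{mask} is a set $M\subseteq[W]$ of positions of the code $\psi$ of~\ref{f:code}. It partitions the items into \emph{buckets}, where two items share a bucket if their codewords agree on $M$.

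\begin{definition}
An item is \emph{settled} by $M$ if its bucket has at most $8\log n$ items, or if more than half of the items in its bucket have its key.
\end{definition}

Items with equal keys always share a bucket. Hence they are settled together, and a settled item stays settled when $M$ grows.

\begin{observation}\label{obs:harvest}
Let $|M|=O(\log n)$. Any $m\geq n/\log n$ items can be stably grouped by bucket in $O(m)$ time. In $O(n)$ time we can find all the settled items and group them by key.
\end{observation}
\begin{proof}
Split $M$ into $O(1)$ parts of at most $\frac12\log n$ positions. If we zero a codeword outside one part, we get one of at most $\sqrt n$ strings. Number these strings using~\ref{f:dict}. The bucket of an item is now given by $O(1)$ integers below $\sqrt n$, computable in constant time, and we apply Radix Sort. For the second statement, sort each bucket of at most $8\log n\leq8w$ items by~\ref{f:fusion}. In every other bucket, look for a majority key in linear time~\cite{BM}.
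\end{proof}

By Lemma~\ref{lem:retry}, it remains to find a mask that settles a quarter of the items, with exponentially small failure probability. We do this in Sec.~\ref{sec:mask}.

\subsection{From Closest Pair to Grouping}

\begin{lemma}\label{lem:cp}
Suppose that grouping can be done in linear space and $(O(n),\Omega(1))$-bounded time, for every word size. Then the same holds for closest pair in $[2^w]^d$, for every fixed $d$.
\end{lemma}
\begin{proof}
One call to grouping detects equal points, so assume that the points are distinct. For $j\geq0$, partition space into a grid of boxes of side $2^j$. The \emph{block} of a box, or of a point in it, is the union of the $3^d$ boxes that equal or touch this box. Let $H_j$ be the set of input points whose block contains more than $K$ input points, where $K$ is a constant chosen below.

If $n$ is at most a suitable constant $n_0>K$, we compare all pairs. Otherwise we repeat the following attempt until it succeeds.
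\begin{enumerate}[itemsep=0pt]
\item Choose a uniformly random set $R$ of $\lfloor n/4\rfloor$ points and compute its minimum distance recursively. Let $j\geq0$ be such that this distance lies in $(2^{j-1},2^j]$.
\item Compute $H_j$. If $|H_j|\leq n/4$, the attempt succeeds, and we compare every point outside $H_j$ with all the other points in its block.
\end{enumerate}
We then recurse on $H_j$ and return the best pair seen. Each point of a closest pair lies in the block of the other, so the answer is correct. For Step~2, every point creates one record for each box of its block and marks the record of its own box. After grouping the records by box, every point can read the number and the list of the points in each box of its block.

Let $j^*$ be the least index with $|H_{j^*}|>n/4$; it exists because $n>K$. If an attempt fails, then $j\geq j^*$, so the points of $R$ are more than $2^{j^*-1}$ apart. A box of side $2^{j^*}$ then contains at most $c_d$ points of $R$, where $c_d$ depends only on $d$. Every point lies in the blocks of $3^d$ boxes, so at most $3^dn/K$ boxes meet $H_{j^*}$. With $K\triangleq40\cdot3^dc_d$, failure implies $|R\cap H_{j^*}|\leq n/40$. The expectation of $|R\cap H_{j^*}|$ is at least $n/20$. By Eq.~\ref{eq:hoeffding}, an attempt fails with probability at most $e^{-\gamma n}$, where $\gamma\triangleq1/200$.

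There are constants $c,\theta_0$ such that, given $R$, the nonrecursive work of an attempt is $(cn,\theta_0)$-bounded. Choose $n_0$ so that $e^{\gamma n_0/4}\geq2$. Choose $A\geq\max\{4c,\gamma/\theta_0\}$ so that the base case takes at most $An$ time, and let $\theta\triangleq\gamma/A$. We show by induction on $n$ that the total time $T$ is $(An,\theta)$-bounded. Given $R$, an attempt is $(An/2,\theta)$-bounded, and $R$ determines whether it succeeds. The last recursive call is $(An/4,\theta)$-bounded. Summing over the number $i$ of failed attempts,
\[
\E[e^{\theta T}]\leq e^{\gamma n/4}\sum_{i\geq0}e^{-\gamma ni}\,e^{\gamma n(i+1)/2}\leq2e^{3\gamma n/4}\leq e^{\gamma n}=e^{\theta An}.
\]
The space is linear because the sizes along a chain of recursive calls decrease geometrically.
\end{proof}

\section{The Upper Tail of the Number of Unsettled Items}\label{sec:mask}

\begin{lemma}\label{lem:mask}
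On a large instance, we can compute in $O(n)$ time a mask of $O(\log n)$ positions that settles at least $n/4$ items with probability at least $1-e^{-n/4}$.
\end{lemma}

Let $m\triangleq\lceil n/\log n\rceil$ and $L\triangleq2\lceil(256/\rho)\log n\rceil$. Start with $M=\emptyset$ and perform the following \emph{step} $L$ times.
\begin{enumerate}[itemsep=0pt]
\item Draw $m$ items independently and uniformly, and group the draws stably by bucket.
\item In each bucket, pair the first draw with the second, the third with the fourth, and so on.
\item For $u\in[W]$, let $Z_u$ be the number of pairs whose codewords differ in position $u$. Add to $M$ a position that maximizes $Z_u$.
\end{enumerate}

A step takes $O(m)$ time. Indeed, the draws are grouped by Obs.~\ref{obs:harvest}, and the numbers $Z_u$ are the column sums of the XORs of the pairs. As in~\cite{HMP}, we add these bit vectors along a balanced binary tree. A partial sum at height $i$ is stored as $i+1$ vectors of $W$ bits, one per binary digit, and is computed with $O(i)$ Boolean operations. The total is $\sum_iO(i\lceil m/2^i\rceil)=O(m)$, plus $O(W\log n)=O(m)$ time to read the result. All the steps together take $O(Lm)=O(n)$ time.

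Let $B_j$ denote the size of bucket $j$ under the current mask. We measure progress by
\[
g\triangleq\sum_jB_j\log B_j,
\]
the cost function of Bucket Sort studied in~\cite{BE}. Initially $g=n\log n$. It never increases and is never negative. The potential $\sum_jB_j^2$, which counts colliding pairs, would not serve. It can be dominated by a bucket that holds a tiny fraction of the items, and a sample misses such a bucket with probability $e^{-o(m)}$.

Call a step \emph{wasted} if fewer than $n/4$ items are settled when it begins, and it decreases $g$ by less than $\rho n/256$.

\begin{claim}\label{claim:step}
Conditioned on any outcome of the earlier steps, a step is wasted with probability at most $e^{-\rho m/512}$.
\end{claim}
\begin{proof}
Fix the current mask, and assume that it settles fewer than $n/4$ items. Let $\mathcal B$ be the sequence of buckets of the $m$ draws. The pairing is determined by $\mathcal B$. Given $\mathcal B$, the draws are independent and each is uniform in its bucket. Hence the pairs are independent given $\mathcal B$.

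\smallskip\noindent\emph{Some position has a large count.}
Call a bucket \emph{open} if it has no settled item. In every other bucket more than half of the items are settled, so the open buckets contain more than $n/2$ items. Each open bucket has more than $8\log n$ items, so there are at most $m/8$ of them. By Eq.~\ref{eq:hoeffding}, at least $m/4$ draws land in open buckets, except with probability $e^{-m/8}$. At most one draw per bucket is unpaired, so these draws form at least $m/16$ pairs.

No key has a majority in an open bucket. Therefore each of these pairs has two different keys with probability at least $1/2$. By Eq.~\ref{eq:hoeffding} again, at least $m/64$ of them do, except with probability $e^{-m/128}$. Each pair of different keys contributes at least $\rho W$ to $\sum_uZ_u$. Hence
\begin{equation}\label{eq:max}
\Pr\left[\max_uZ_u<\rho m/64\right]\leq e^{-m/8}+e^{-m/128}.
\end{equation}

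\smallskip\noindent\emph{A position with a large count makes progress.}
Let $\alpha_{j,u}$ be the fraction of the items of bucket $j$ whose codeword has a one in position $u$. Define
\[
\pi_{j,u}\triangleq2\alpha_{j,u}(1-\alpha_{j,u}),\qquad\pi_u\triangleq\sum_j\frac{B_j}{n}\,\pi_{j,u}.
\]
Adding $u$ to the mask decreases $g$ by $\sum_jB_j\mathrm{H}(\alpha_{j,u})$, where $\mathrm H$ is the binary entropy function. Since $\mathrm H(\alpha)\geq2\min\{\alpha,1-\alpha\}\geq2\alpha(1-\alpha)$, the decrease is at least $n\pi_u$.

Let $m_j$ be the number of draws in bucket $j$. A pair in this bucket differs in position $u$ with probability $\pi_{j,u}$. Therefore
\[
\E\left[2^{Z_u}\right]=\E\Big[\prod_j(1+\pi_{j,u})^{\lfloor m_j/2\rfloor}\Big]\leq\E\Big[\prod_j(1+\pi_{j,u})^{m_j}\Big]=(1+\pi_u)^m\leq e^{m\pi_u}.
\]
If $\pi_u<\rho/256$, then Markov's inequality gives
\begin{equation}\label{eq:bad}
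\Pr[Z_u\geq\rho m/64]\leq e^{\rho m/256}\cdot2^{-\rho m/64}\leq e^{-\rho m/256}.
\end{equation}

By Eqs.~\ref{eq:max} and~\ref{eq:bad}, the chosen position satisfies $\pi_u\geq\rho/256$, except with probability $e^{-m/8}+e^{-m/128}+We^{-\rho m/256}$. On a large instance this is at most $e^{-\rho m/512}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
Suppose that the final mask settles fewer than $n/4$ items. Then so does every earlier mask. At most $(256/\rho)\log n\leq L/2$ steps decrease $g$ by $\rho n/256$ or more, so at least $L/2$ steps are wasted. Apply Claim~\ref{claim:step} and a union bound over the sets of $L/2$ steps. Since $mL\geq512n/\rho$, the probability is at most
\[
2^L\exp\left(-\frac{\rho m}{512}\cdot\frac L2\right)\leq2^Le^{-n/2}\leq e^{-n/4}.\qedhere
\]
\end{proof}

\section{Signatures with Few Seeds}\label{sec:sig}

In this section $w\geq c_0$. Let $b\triangleq\lceil\log w\rceil$, and fix a prime $q$ with $2^{6b}<q<2^{6b+1}$. The elements of $\F_q$ are called \emph{seeds}. We view a key of $p\ell$ bits as a sequence of $p$ \emph{fields} of $\ell$ bits each.

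\begin{lemma}\label{lem:sig}
For every $2\leq N\leq2^w$ there is an integer $\sigma=\sigma(N)$, with $\log N\leq\sigma=O(\log N+\log w)$, for which the following holds. Let $\ell\leq w$ and $p\ell\leq2w$, and suppose that $p=1$ or $p\sigma\leq\ell$. Then there are functions $h_y:\{0,1\}^\ell\to\{0,1\}^\sigma$, one for each seed $y$, with two properties.
\begin{enumerate}
\item After deterministic preprocessing in $w^{O(1)}$ time, given a seed $y$ and a key with fields $v_1,\ldots,v_p$, we can compute its \emph{signature} $h_y(v_1)\circ\cdots\circ h_y(v_p)$ in constant time.
\item For every sequence of $m\leq N$ keys $x_0,\ldots,x_{m-1}$, not necessarily distinct, there are sets $F_y\subseteq[m]$ with $\sum_y|F_y|\leq qm/w$ that cover all the collisions. That is, if $x_i$ and $x_j$ have values $v\neq v'$ in the same field and $h_y(v)=h_y(v')$, then $i\in F_y$ or $j\in F_y$.
\end{enumerate}
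\end{lemma}

A union bound over the pairs of keys cannot prove this, since $q$ may be far smaller than $N$. We use expansion instead. For $f\in\F_q[X]$ and $s\geq1$, let $f^{(j)}$ be the $j$th formal derivative of $f$, and define
\[
\Gamma(f,y)\triangleq\left(y,f(y),f^{(1)}(y),\ldots,f^{(s-1)}(y)\right).
\]
The next lemma is a form of the theorem of Kalev and Ta-Shma. We reproduce their argument, with our parameters, in Appendix~\ref{app:kt}.

\begin{lemma}[\cite{KT}]\label{lem:kt}
Let $1\leq k,s\leq w$ and $\Delta\triangleq2ksw$. If $V$ is a set of at most $w^s/2$ polynomials of degree less than $k$, then $|\Gamma(V\times\F_q)|\geq(q-\Delta)|V|$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sig}]
Let $\beta\triangleq20b$, $k\triangleq\lceil\ell/\beta\rceil$, $s\triangleq\lceil\log_w(2N)\rceil$ and $\sigma\triangleq20s\beta$. Write a field as $20k$ digits of $b$ bits, padding with zeros. Split the digits into $20$ \emph{strands} according to their index modulo $20$. We identify a strand $(a_0,\ldots,a_{k-1})$ with the polynomial $f=\sum_ia_iX^i/i!$ over $\F_q$. Different strands give different polynomials, and
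\begin{equation}\label{eq:conv}
f^{(j)}(y)=\sum_{i=j}^{k-1}a_i\cdot\frac{y^{i-j}}{(i-j)!}.
\end{equation}
The value of $h_y$ on the field consists of $f(y),\ldots,f^{(s-1)}(y)$ for each of its $20$ strands, with $\beta$ bits per number.

Eq.~\ref{eq:conv} is a convolution with a sequence that depends only on $y$, and consecutive digits of a strand are $\beta$ bits apart. So one integer multiplication produces all the derivatives at once. The details, which prove Property~1, are in Appendix~\ref{app:eval}.

For Property~2, fix a field position and a strand position. Let $f_1,f_2,\ldots$ be the different polynomials that the keys have there, ordered so that their multiplicities satisfy $m_1\geq m_2\geq\cdots$. Whenever $\Gamma(f_j,y)=\Gamma(f_i,y)$ for some $i<j$, put the indices of the $m_j$ keys that have $f_j$ into $F_y$. Let $c_j$ be the number of seeds for which this happens to $f_j$. By Lemma~\ref{lem:kt}, for every $J$,
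\[
\sum_{j\leq J}c_j=qJ-\left|\Gamma(\{f_1,\ldots,f_J\}\times\F_q)\right|\leq\Delta J.
\]
The multiplicities are nonincreasing, so summation by parts gives $\sum_jm_jc_j\leq\Delta m$. Do this for all $20p$ positions. Then every collision is covered, and $\sum_y|F_y|\leq20p\Delta m\leq80w^4m\leq qm/w$.
\end{proof}

\section{Shortening the Keys for Sorting}\label{sec:sort}

Consider a large instance, and fix integers $N$, $p\geq2$ and $\ell_0\geq\log n$ such that:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $p\cdot\sigma(N)\leq\ell_0$, and
\item for $n/\log n\leq m\leq n$, any $m$ integers of $O(\ell_0)$ bits can be sorted deterministically in $O(m)$ time and space.
\end{enumerate}
A \emph{batch of length $\ell$} is a collection of lists of $\ell$-bit keys, with at most $N$ keys per list and at most $n$ keys in total. To \emph{solve} a batch is to sort each of its lists. By (b), a batch of length $\ell_0$ can be solved in $O(n)$ time.

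\begin{lemma}\label{lem:round}
Solving a batch of length $\ell$, where $\ell_0<\ell\leq w$, reduces to solving one batch of length $\ell'\triangleq\max\{\ell_0,\lceil\ell/p\rceil\}$. The time spent outside the new batch is $(O(n),\Omega(\log w))$-bounded.
\end{lemma}
\begin{proof}
Cut the keys into $\lceil\ell/\ell'\rceil\leq p$ fields of $\ell'$ bits. By (a), Lemma~\ref{lem:sig} applies. For two keys with the same seed, let $\lcp$ be the number of leading fields on which they agree. Let $\lcp'$ be the same quantity for their signatures, so that $\lcp\leq\lcp'$. The keys \emph{conflict} if $\lcp<\lcp'$. This can be tested in constant time.

\smallskip\noindent\emph{Forming runs.}
Initially all the keys are \emph{pending}. While the number $m$ of pending keys is at least $n/\log n$, we make the following attempt.
\begin{enumerate}[itemsep=0pt]
\item Every pending key $x_i$ draws its own uniform seed $y_i$ and computes its signature.
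\item Using (b), sort the pending keys by list, then by seed, then by signature.
\item Scan each class of keys with the same list and seed, using a stack. If the next key conflicts with the top of the stack, pop the top and leave both keys pending. Otherwise, push the key. The final content of the stack, if it is nonempty, is a \emph{run}, and its keys are no longer pending.
\end{enumerate}
An attempt takes $O(m)$ time. Apply Property~2 of Lemma~\ref{lem:sig} to the pending keys of each list, and call $x_i$ \emph{unlucky} if $i\in F_{y_i}$. The sets $F_y$ are fixed before the seeds are drawn. Hence the keys are unlucky independently, and the expected number of unlucky keys is at most $m/w$. The keys that stay pending form disjoint conflicting pairs, and each such pair contains an unlucky key. By Eq.~\ref{eq:chernoff},
\[
\Pr[\text{more than $3m/4$ keys stay pending}]\leq\left(\frac{8e}{3w}\right)^{3m/8}\leq w^{-m/4}.
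\]
By Lemma~\ref{lem:retry}, the total size of the attempts is $(8n,\frac18\ln w)$-bounded. The keys that are pending at the end are sorted by Merge Sort in $O(n)$ time.

\smallskip\noindent\emph{Sorting the runs.}
A run is ordered by signature, and consecutive keys in it do not conflict. So for any positions $i<j$ in a run,
\[
\lcp'(i,j)=\min_{i\leq a<j}\lcp'(a,a+1)=\min_{i\leq a<j}\lcp(a,a+1)\leq\lcp(i,j)\leq\lcp'(i,j).
\]
Thus the compacted trie of the keys of a run, over the alphabet of fields, has the same shape as the compacted trie of their signatures. We build it in linear time from the values $\lcp(a,a+1)$. To sort the run, we only need to order the children of each node by the first field on their edges. At a node with $c$ children, find the smallest of these fields by a scan, and make the other $c-1$ fields a list of the new batch. The sum of $c-1$ over the internal nodes of a trie is less than its number of leaves. Hence the new batch has at most $n$ keys, and at most $N$ keys per list. Once it is solved, a traversal of the tries sorts all the runs.

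\smallskip\noindent\emph{Merging.}
Go through the attempts from last to first. For each list that took part in an attempt, merge its at most $q$ runs from that attempt with the already sorted sequence of its keys that stayed pending. Since $q=w^{O(1)}$, by~\ref{f:fusion} this takes time linear in the size of the attempt.
\end{proof}

\section{Small Buckets for the Dictionary}\label{sec:dict}

Consider a large instance, and let $\delta\triangleq1/(\log\log n)^2$. By~\ref{f:dict}, we can afford to set $O(\delta n)$ keys aside. The goal is to hash the other keys into $O(n)$ buckets of size $w^{O(1)}$. Throughout this section, $S$ is a set of distinct keys with $n/2\leq|S|\leq n$.

\subsection{Selecting a Function}

A function $\phi$ on $S$ is \emph{$\Lambda$-balanced} if, after deleting at most $\delta|S|$ keys, it takes each value on at most $\Lambda$ keys.

\begin{lemma}\label{lem:select}
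Suppose that we are given $D\geq2$ functions on $S$ with values of $O(\log n)$ bits, each computable in constant time. Suppose that at least $7D/8$ of them are $\Lambda$-balanced, where $\Lambda\geq1$ and $D\Lambda\leq n^{1/4}$. Then we can find one of the functions, and at most $4\delta n$ keys to delete, so that each value is taken on at most $4D^2\Lambda w$ of the other keys. The space is $O(n)$ and the time is $(O(n),\Omega(\delta^2/\log^3D))$-bounded.
\end{lemma}
\begin{proof}
Discard fewer than half of the functions, so that $D=2^J$ for an integer $J\geq1$. At least three quarters of the remaining functions are $\Lambda$-balanced. Let $K\triangleq\lceil DJ\Lambda/\delta\rceil$ and $m\triangleq\lfloor|S|/K\rfloor$, so that $m\geq|S|/(2K)\geq\sqrt n$. A \emph{test} of $\phi$ draws $m$ independent uniform keys and returns the number of different values of $\phi$ on them, divided by $m$. It takes $O(m)$ time by Radix Sort. Let $\score(\phi)$ be its expected result.

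Suppose that $\phi$ is $\Lambda$-balanced. With probability at least $1-\delta-m\Lambda/|S|\geq1-2\delta$, a given draw is an undeleted key and no other draw is an undeleted key with the same value. Such draws have different values, so $\score(\phi)\geq1-2\delta$.

Conversely, call a value \emph{heavy} if $\phi$ takes it on more than $2K/\delta$ keys. There are at most $\delta|S|/(2K)\leq\delta m$ heavy values. If a fraction $\xi$ of the keys have a heavy value, then $\score(\phi)\leq1-\xi+\delta$. Hence $\score(\phi)\geq1-3\delta$ implies $\xi\leq4\delta$. Since $2K/\delta\leq4D^2\Lambda w$, it suffices to find a function with such a score.

We run a tournament with rounds $j=0,\ldots,J-1$. Round $j$ starts with $D_j\triangleq D/2^j$ functions. We estimate the score of each by the average of $r_j\triangleq\lceil K/(JD_j)\rceil$ fresh tests, and keep the half with the highest estimates. The number $D_jr_jm$ of draws in a round lies between $n/(4J)$ and $2n/J$, so the tournament takes $O(n)$ time.

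Let $\zeta\triangleq\delta/(2J)$. By Eq.~\ref{eq:mcdiarmid}, an estimate errs by more than $\zeta$ with probability at most $2\exp(-2\zeta^2r_jm)$, independently of the other estimates in its round. The probability that more than $D_j/8$ estimates err in this way, in some round $j$, is therefore at most
\begin{equation}\label{eq:tournament}
\sum_{j<J}4^{D_j}\exp\left(-\zeta^2D_jr_jm/4\right)\leq J\,4^D\exp\left(-\frac{\delta^2n}{64J^3}\right)\leq\exp\left(-\frac{\delta^2n}{128J^3}\right).
\end{equation}

Suppose that this does not happen. We claim that, after $j$ rounds, at least three quarters of the surviving functions have score at least $1-2\delta-2j\zeta$. This holds for $j=0$. If it holds for $j$, then at least $5D_j/8$ estimates in round $j$ are at least $1-2\delta-(2j+1)\zeta$. So every survivor has such an estimate. At most $D_j/8=D_{j+1}/4$ of these estimates err by more than $\zeta$, which proves the claim for $j+1$. For $j=J$, the claim says that the winner has score at least $1-3\delta$.

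We check in $O(n)$ time whether the winner satisfies $\xi\leq4\delta$, and start again if it does not. The time bound follows from Eq.~\ref{eq:tournament} and Lemma~\ref{lem:retry}, with sizes in $\{n,0\}$.
\end{proof}

\subsection{Refining the Buckets}

A \emph{$\lambda$-bucketing} of $S$ is a structure of $O(n)$ words that assigns to any $w$-bit key, in constant time, one of $O(n)$ buckets, so that every bucket receives at most $\lambda$ keys of $S$. Fix a constant $0<\alpha<1$ so small that $\sigma(N)\leq\frac14\log n$ whenever $N,w\leq n^\alpha$. The constant $c_0$ is chosen after $\alpha$, so every quantity of the form $w^{O(1)}$ below is at most $n^{\alpha/8}$.

\begin{claim}\label{claim:first}
After deleting at most $4\delta n$ keys from $S$, we can build an $n^\alpha$-bucketing of the rest. The time is $(O(n),1/(\log w)^{O(1)})$-bounded.
\end{claim}
\begin{proof}
Apply Lemma~\ref{lem:sig} with $N=n$, $p=1$ and $\ell=w$. By Markov's inequality, $|F_y|\leq8|S|/w\leq\delta|S|$ for at least $7/8$ of the seeds. For these seeds $h_y$ is $1$-balanced. Lemma~\ref{lem:select} thus gives signatures of $O(\log n)$ bits, each shared by at most $4q^2w\leq n^\alpha$ undeleted keys.

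Build a trie on the signatures, with digits of $\lfloor\alpha\log n\rfloor$ bits. Give a node an array of children only if it holds more than $n^\alpha$ keys. There are $O(1)$ levels, and each has at most $n^{1-\alpha}$ arrays of length at most $n^\alpha$. The leaves are the buckets.
\end{proof}

\begin{claim}\label{claim:refine}
Suppose that we have a $\lambda$-bucketing of $S$, where $2\leq\lambda\leq n^\alpha$. After deleting at most $4\delta n$ keys, we can build a $(w2^\kappa)^{O(1)}$-bucketing of the rest, where $\kappa=(\log\log(\lambda w))^{O(1)}$. The time is $(O(n),1/(\log w)^{O(1)})$-bounded.
\end{claim}
\begin{proof}
Apply Lemma~\ref{lem:sig} with $N=\lfloor\lambda\rfloor$, $p=1$ and $\ell=w$. Take the extractors of~\ref{f:ext} for inputs of $\sigma$ bits and error $\eta\triangleq\delta/32$. Since $1/\delta\leq\log^2w$, their seed length $\kappa$ is as stated. Moreover $\kappa=(\log\log n)^{O(1)}$ and $\sigma\leq\frac14\log n$, so we can tabulate all of them in $O(n)$ time.

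Give each nonempty bucket $B$ its own $2^{k(B)}$ new buckets, where $k(B)\triangleq\max\{0,\lfloor\log|B|\rfloor-1\}$. This makes at most $n$ new buckets. For a seed $y$ and $z\in\{0,1\}^\kappa$, let $\phi_{y,z}$ send a key $x$ of $B$ to new bucket number $\Ext_{k(B)}(h_y(x),z)$ of $B$. We show that at least $7/8$ of these $D=q2^\kappa$ functions are $2^{\kappa+3}$-balanced.

Fix $y$ and a bucket $B$ with $|B|\geq4$; smaller buckets need no deletions. Write $k=k(B)$, so that $|B|/4<2^k\leq|B|/2$. Let $F_y\subseteq B$ be given by Lemma~\ref{lem:sig}. If $|F_y|>|B|/2$, delete all of $B$. Otherwise delete $F_y$. In the second case at least $2^k$ keys remain, and $h_y$ is injective on them. So for a uniform remaining key and a uniform $z$, the distribution of the new bucket is $\eta$-close to uniform.

Call a new bucket \emph{overloaded} if its probability exceeds $2^{1-k}$. The overloaded buckets have total probability at most $2\eta$. For each $z$, delete the keys that $\phi_{y,z}$ sends to them. Every other new bucket receives at most $2^{1-k}|B|2^\kappa\leq2^{\kappa+3}$ pairs $(x,z)$ in total, and hence at most this many keys for each $z$.

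On average over $(y,z)$, the fraction of $S$ that is deleted is at most $2/w+2\eta\leq\delta/8$. By Markov's inequality, at least $7/8$ of the functions are $2^{\kappa+3}$-balanced. Now apply Lemma~\ref{lem:select}, noting that $D\cdot2^{\kappa+3}\leq n^{1/4}$ and $\log D=(\log w)^{O(1)}$.
\end{proof}

\section{Proof of Theorems~\ref{thm:group}--\ref{thm:dict}}\label{sec:final}

By Obs.~\ref{obs:bounded}, it suffices to show that each running time is bounded with suitable parameters. For Theorems~\ref{thm:group}, \ref{thm:sort} and~\ref{thm:dict} we may assume that the instance is large.

\begin{proof}[Proof of Theorems~\ref{thm:group} and~\ref{thm:cp}]
Compute a mask by Lemma~\ref{lem:mask}, output the groups of settled items by Obs.~\ref{obs:harvest}, and start again on the remaining items with their number in place of $n$. When fewer than $w^{c_0}$ items remain, sort them by~\ref{f:fusion}. Every group that is output is complete, because items with equal keys are settled together. By Lemma~\ref{lem:retry} with $\gamma=1/4$, the time is $(O(n),\Omega(1))$-bounded. This proves Theorem~\ref{thm:group}, and Lemma~\ref{lem:cp} then gives Theorem~\ref{thm:cp}.
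\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sort}]
A batch of length $w$ is solved by $\lceil\log_p(w/\ell_0)\rceil$ applications of Lemma~\ref{lem:round}. In both cases below we set $p\triangleq\lfloor\ell_0/\sigma(N)\rfloor$, which ensures (a). Condition (b) follows from~\ref{f:short}.

Suppose that $w\geq\log^{2+\eps}n$. Take $N=n$ and $\ell_0=\lfloor w/(\log n\log\log n)\rfloor$, and treat the input as one list. Then $\sigma(N)=O(\log n)$ and $p\geq\log^{\eps/2}n$, so $O(1/\eps)$ applications suffice.

Otherwise, let $r\triangleq\lceil\sqrt{\log(2w/\log n)}\rceil$ and let $c$ be a large constant integer. Apply~\ref{f:split} recursively to depth $r+c$, in $O(rn)$ time. Every part that contains two different keys now has at most $N\triangleq\lceil n^{2^{-r-c}}\rceil$ keys. These parts form our batch. Take $\ell_0=\lceil\log n\rceil$. Since $w<\log^3n$, we have $\log w\leq\log N$ for large $n$. Hence $\sigma(N)=O(2^{-r-c}\log n)$, and $p\geq2^r$ if $c$ is large enough. So $O(r)$ applications suffice.

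In both cases, Obs.~\ref{obs:bounded} shows that the total time is $(O(\tau),\Omega(\log w))$-bounded. As for space, an application of Lemma~\ref{lem:round} that waits for its new batch keeps only its keys and $O(n)$ integers of $O(\log n)$ bits. We store these in packed form. The key lengths decrease geometrically, and there are $O(\log(2w/\log n))$ applications, so the total is $O(nw)$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dict}]
Apply Claim~\ref{claim:first}, and then Claim~\ref{claim:refine} twice. In the first application of Claim~\ref{claim:refine} we have $\kappa=(\log\log n)^{O(1)}$. The resulting bucket size $\lambda$ satisfies $\lambda\leq n^\alpha$ and $\log\lambda=(\log w)^{O(1)}$. In the second application we therefore have $\kappa=(\log\log w)^{O(1)}=O(\log w)$, and the final buckets have size $w^{O(1)}$. At most $12\delta n\leq n/2$ keys are deleted in total.

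Store each bucket in a fusion tree, and store the deleted keys by~\ref{f:dict}. Both take $O(n)$ time and space. A lookup searches the dictionary of deleted keys and one fusion tree, and so takes constant time. The construction time is $(O(n),1/(\log w)^{O(1)})$-bounded.
\end{proof}

\section{Discussion: Comparison to Hash Tables}\label{sec:discussion}

The textbook way to group keys, or to build a dictionary, is to insert them one by one into a hash table. A constant time guarantee for each operation cannot have the rates proved here.

Yingchareonthawornchai and Zuzic~\cite[Theorem~6.6]{YZ} show that a deterministic dictionary for $N$ keys of $2\lceil\log N\rceil$ bits, with $N^{1+\eps}$ memory cells of that size, needs $\Omega(\log\log(1/\eps))$ probes per operation (see also~\cite{HKKL}). Suppose that a linear-space hash table for $n$ keys of $w=2\lceil\log n\rceil$ bits exceeded some constant time bound with probability only $\exp(-n^{1-o(1)})$ per operation. Run it on $N=n^{1-\eps/2}$ keys. There are $2^{O(N\log N)}$ sequences of $O(N)$ operations. As in~\cite[Lemma~3]{Kuszmaul}, a union bound gives one choice of the random bits that works for all of them. For a small constant $\eps$, this contradicts the lower bound.

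Our algorithms escape this argument because they see all the keys in advance. They can sample the keys before they commit to a hash function, or give different keys different functions and merge the results later.

We leave two questions open. Can a static dictionary be built in linear time with rate $\Omega(n)$? And can grouping be done in linear time with rate $\omega(n)$ for every word size? For $w\geq\log^{2+\eps}n$, Theorem~\ref{thm:sort} answers the second question positively.

\appendix

\section{Proof of Lemma~\ref{lem:kt}}\label{app:kt}

\begin{proof}
Assume that $V\neq\emptyset$. Let $\mathcal Q$ be the space of polynomials $Q(X,Y_0,\ldots,Y_{s-1})$ over $\F_q$ with degree less than $ksw$ in $X$ and less than $w$ in each $Y_i$. Its dimension is $ksw\cdot w^s\geq\Delta|V|$. Write $Q[f]\triangleq Q(X,f,f^{(1)},\ldots,f^{(s-1)})$. If $Q\in\mathcal Q$ and $\deg f<k$, then $\deg Q[f]\leq\Delta-2$. So the identity $Q[f]=0$ imposes fewer than $\Delta$ linear conditions on $Q$. Hence some nonzero $Q\in\mathcal Q$ satisfies $Q[f]=0$ for all $f\in V$.

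We prove that the expansion bound holds for every set $V$ of polynomials of degree less than $k$ that has such a $Q$. The proof is by induction on the total degree of $Q$ in the variables $Y_i$. If no $Y_i$ occurs in $Q$, then $V$ is empty. Otherwise, let $j$ be the largest index such that $Y_j$ occurs, and let $P\triangleq\partial Q/\partial Y_j$. Then $P\in\mathcal Q$, and $P\neq0$ because $w<q$.

Let $V_0\triangleq\{f\in V\mid P[f]=0\}$. By induction, $|\Gamma(V_0\times\F_q)|\geq(q-\Delta)|V_0|$, and $P$ vanishes on all these tuples. For each $f\in V\setminus V_0$, there are at least $q-\Delta$ seeds $y$ with $P(\Gamma(f,y))\neq0$. It remains to show that these latter tuples are all different.

Suppose that $f\neq\tilde f$ lie in $V$, that $\Gamma(f,y)=\Gamma(\tilde f,y)$, and that $P$ does not vanish on this tuple. Let $r$ be the multiplicity of $y$ as a root of $\tilde f-f$. Since $r<k<q$, for every $i\leq r$ the polynomial $(\tilde f-f)^{(i)}$ vanishes at $y$ to order exactly $r-i$. In particular, $r\geq s>j$. Expand $Q[\tilde f]$ around $Q[f]$. The linear terms with $i<j$ vanish to order at least $r-j+1$. The terms of higher degree vanish to order at least $2(r-j)\geq r-j+1$. Therefore
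\[
0=Q[\tilde f]-Q[f]\equiv P[f]\cdot(\tilde f-f)^{(j)}\pmod{(X-y)^{r-j+1}}.
\]
The right-hand side vanishes at $y$ to order exactly $r-j$, a contradiction.
\end{proof}

\section{Computing Signatures in Constant Time}\label{app:eval}

We prove Property~1 of Lemma~\ref{lem:sig}. A \emph{slot} is a block of $\beta=20b$ bits. All the numbers below have $O(w)$ bits. All the masks and multipliers are computed in advance in $w^{O(1)}$ time.

\medskip\noindent
\textbf{One field.} A mask and a shift turn a strand into the integer $\sum_{i<k}a_i2^{\beta i}$. For every seed $y$, we store $E_y\triangleq\sum_{i<k}e_i2^{\beta(k-1-i)}$, where $e_i\in[q]$ represents $y^i/i!$. In the product of these two integers, each slot receives at most $k\leq2^b$ terms, each less than $2^{7b+1}$. So each slot holds a number $z<2^{8b+1}$, and there are no carries between slots. By Eq.~\ref{eq:conv}, slot $k-1+j$ is congruent to $f^{(j)}(y)$ modulo $q$.

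To reduce all the slots modulo $q$, let $\mu\triangleq\lceil2^{14b+2}/q\rceil$. Then $z\mu<2^{16b+3}$ still fits in a slot, and
\[
0\leq\frac{z\mu}{2^{14b+2}}-\frac zq<2^{-6b-1}<\frac1q.
\]
Hence $\lfloor z/q\rfloor=\lfloor z\mu/2^{14b+2}\rfloor$. A multiplication by $\mu$, a shift and a mask give all the quotients. We multiply them by $q$ and subtract. We then keep slots $k-1,\ldots,k+s-2$, and concatenate the results for the $20$ strands.

\medskip\noindent
\textbf{Several fields.} If $p>1$, then $\ell\geq\sigma$, so $s\leq k$ and $\beta\leq\ell$. The product for one field occupies $(2k-1)\beta\leq3\ell$ bits. We can thus run the above computation on every third field simultaneously. After three such passes, the hash value of field $i\in[p]$, counted from the least significant end, is in bits $i\ell,\ldots,i\ell+\sigma-1$, and all the other bits are zero.

To make the values adjacent, multiply by $\sum_{j<p}2^{j(\ell-\sigma)}$. Copy $j$ of value $i$ starts at bit $(i+j)\ell-j\sigma$. Since $p\sigma\leq\ell$, no two copies overlap. The copies with $i+j=p-1$ start at bits $(p-1)(\ell-\sigma)+i\sigma$. They form the signature, which we extract with a shift and a mask.

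\section{Concentration Bounds}\label{app:bounds}

We use three standard inequalities.

\medskip\noindent
1. (Chernoff) If $Y$ is a sum of independent binary random variables and $\E[Y]\leq\mu\leq a$, then
\begin{equation}\label{eq:chernoff}
\Pr[Y\geq a]\leq(e\mu/a)^a.
\end{equation}

\noindent
2. (Hoeffding~\cite{Hoeffding}) If $Y$ is a sum of $m$ binary random variables that are independent, or are sampled without replacement from a fixed population, then for $a\geq0$,
\begin{equation}\label{eq:hoeffding}
\Pr[Y\leq\E[Y]-a]\leq e^{-2a^2/m}.
\end{equation}

\noindent
3. (McDiarmid~\cite{McDiarmid}) If $Y$ is a function of $m$ independent random variables, and changing one of them changes $Y$ by at most $1/m$, then for $a\geq0$,
\begin{equation}\label{eq:mcdiarmid}
\Pr\big[|Y-\E[Y]|>a\big]\leq2e^{-2a^2m}.
\end{equation}

\end{document}
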